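# Global optimality of iterative thresholding with continuation for $l_p$-regularization problems with Gaussian matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when iterative thresholding reaches the global optimal value of the $l_p$-regularization problem, which is strongly NP-hard for $0<p<1$. The matrix is $m\times n$ Gaussian, with $n/m\to\infty$ and $\log n=o(m)$. For any response independent of the matrix, coordinatewise thresholding with a slowly decreasing regularization parameter attains $1+o(1)$ times the global minimum, although other fixed points can be worse by an unbounded factor. When the response contains a sparse signal, the problem is governed by an explicit function of one variable. The global optimum is given by its lowest minimum and, apart from a degenerate case, the output of the algorithm by its first local minimum. This yields a necessary and sufficient condition for asymptotic global optimality. The results hold for every concave penalty. For the $l_p$ penalty we also find the asymptotic number and distribution of the nonzero entries of the global minimizers.

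**Keywords:** $l_p$-regularization, Global optimality, Iterative thresholding, Continuation, Gaussian matrix

**Mathematics Subject Classification:** 90C26, 90C46, 62J07, 60B20

## Background

We study the regularization problem

$$\min_{x\in\mathbb R^n} f_\lambda(x):=\|Ax-b\|^2+\lambda\Phi(x),\qquad \Phi(x)=\sum_{i=1}^n\phi(|x_i|),\tag{1}$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $\lambda>0$. The principal case is $\phi(u)=u^p$ with $0<p<1$, which is used in compressive sensing and variable selection. We allow any concave nondecreasing $\phi$ on $[0,\infty)$ with $\phi(0)=0<\phi(1)$. This includes the $l_0$, SCAD, MCP and logarithmic penalties.

Chen et al. (2014) proved that the $l_p$ problem is strongly NP-hard. Building on Chen et al. (2010) and Xu et al. (2012), Jiao et al. (2016) showed that its global minimizers are fixed points of a thresholding operator. They deduced a lower bound for the nonzero entries, a sufficient condition on $\lambda$ for a prescribed sparsity, and an iterative algorithm. They also remarked that whether a fixed point is globally optimal depends on the matrix, and gave $A=I$ as a case where it is.

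In practice, thresholding is often applied one coordinate at a time while $\lambda$ decreases (Friedman et al. 2007; Mazumder et al. 2011; Hazimeh and Mazumder 2020). Guarantees for such continuation methods and for sparse local solutions appear in Zhang and Zhang (2012), Wang et al. (2014), Jiao et al. (2017) and Zhao et al. (2018). They take $\lambda$ above the noise level, so that few spurious variables enter. Zheng et al. (2017) analyzed message passing with $l_p$ thresholding, but linked it to the global minimizer through the nonrigorous replica method. Takeuchi (2024) analyzed Bayesian message passing for sublinear sparsity. For a response independent of $A$, Saab and Yılmaz (2010) bounded the least $l_p$ norm of a solution of $Ax=b$, without a sharp constant. The optimality of greedy selection for such a response in the $l_0$ case is essentially the compression theorem of Venkataramanan et al. (2014). We know of no result showing that an efficient algorithm attains the optimal value of the $l_p$ problem once many spurious variables enter.

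This paper proves such a result for wide Gaussian matrices.

1. If $b$ is independent of $A$, thresholding with continuation attains $1+o(1)$ times the global minimum (Corollary 2).
2. If $b$ also contains a sparse signal, an explicit function $F$ of one variable decides the outcome. The global optimum corresponds to the lowest minimum of $F$ (Theorem 2). The algorithm stops at the first critical point of $F$ whenever that point is a strict local minimizer (Theorem 5).
3. For the $l_p$ penalty, the sparsity of the global minimizers is an explicit function of $\lambda$ (Theorem 3).

The upper bound comes from integrating the fixed point condition along the continuation path. The matching lower bound uses a level-by-level union bound, an idea from the generalized random energy model of Derrida (1985). Greedy methods are known to be optimal in some related spin glass models (Addario-Berry and Maillard 2020; Subag 2021). The contrast between the first and the lowest minimum of a potential is familiar from message passing (Krzakala et al. 2012).

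The "Technical preliminaries" section collects scalar and probabilistic estimates. The "Lower bound and global optimal value" section computes the optimum. The "Choosing the parameter $\lambda$ for a given sparsity" section describes the minimizers. The "Iterative thresholding algorithm and its global optimality" section proves the main theorem. Two examples and a conclusion follow.

## Technical preliminaries

We write $A_i$ for the columns of $A$, $A_T$ for the submatrix with columns in $T$, and $\mathbf e_i$ for the coordinate vectors. It is convenient to use the reciprocal of the regularization parameter. Put

$$g_\nu(x)=\Phi(x)+\nu\|Ax-b\|^2=\nu f_{1/\nu}(x),\qquad \bar\nu=1/\lambda .$$

The thresholding function $h_\nu(r)$ is the minimizer of $\phi(|u|)+\nu(u-r)^2$ of least modulus. It vanishes exactly when $|r|\le t(\nu)$, where

$$t(\nu)=\inf_{u>0}\frac12\Big(u+\frac{\phi(u)}{\nu u}\Big).\tag{2}$$

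In particular,

$$2t(\nu)u\le u^2+\phi(u)/\nu\qquad(u\ge0).\tag{3}$$

For $\phi(u)=u^p$ we have

$$t(\nu)=\frac1\gamma\Big(\frac{1-p}{\nu}\Big)^{1/(2-p)},\qquad \gamma=\frac{2(1-p)}{2-p}.\tag{4}$$

In this case the infimum in (2) is attained only at $u=\gamma t(\nu)$. The scalar minimizer is unique unless $|r|=t(\nu)$, and a nonzero minimizer has modulus at least $\gamma t(\nu)$ (Jiao et al. 2016, Propositions 1 and 2).

For general $\phi$, concavity implies that $\phi(|\cdot|)$ is subadditive and that $\phi(u)/u$ is nonincreasing.

**Lemma 1** *The following statements hold.*

1. *$\nu t(\nu)$ is nondecreasing and $\sqrt\nu\,t(\nu)$ is nonincreasing. Hence $t$ is a continuous decreasing bijection of $(0,\infty)$.*
2. *$\phi(u)/\nu\le 9t(\nu)^2+3t(\nu)u$ for all $u\ge0$.*
3. *There is a nondecreasing function $\theta$ with $0\le\theta\le\phi$ such that, for all $\nu>0$ and $u,v\ge0$,*

$$\nu\big(2t(\nu)uv-u^2\big)\le\phi(u)+\theta(u)(v^2-1).\tag{5}$$

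*Proof* We have $t>0$ because $\phi(u)\ge\phi(1)\min(u,1)$. The first monotonicity is clear from (2). The second follows on substituting $u/\sqrt\nu$ for $u$.

For part 2, choose $u_0$ with $u_0+\phi(u_0)/(\nu u_0)\le3t$. Then $u_0\le3t$ and $\phi(u)/\nu\le3t\max(u_0,u)$.

For part 3, set $\theta(0)=0$. For $u>0$, let $\beta=\phi'_+(u)$ and $\alpha=\phi(u)-\beta u$. By concavity, $\alpha$ is nonnegative and nondecreasing in $u$. So is $\theta:=(\phi+\alpha)/2=\alpha+\beta u/2$. Since $\phi(y)\le\alpha+\beta y$ for all $y$, (2) gives $\nu t(\nu)\le\sqrt{\nu\alpha}+\beta/2$. The left side of (5) is therefore at most

$$2\sqrt{\nu\alpha}\,uv-\nu u^2+\beta uv\le\alpha v^2+\tfrac12\beta u(v^2+1),$$

which equals the right side. □

**Definition 1** A point $x$ is *$\nu$-stable* if $g_\nu(x+u\mathbf e_i)\ge g_\nu(x)-\nu t(\nu)^2/n$ for all $i$ and $u$.

This is the fixed point condition for coordinatewise thresholding, with a tolerance. We attach two numbers to the matrix:

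$$N_A=\sup_{y\ne0}\frac{\|y\|^2}{\|A^Ty\|_\infty^2},\qquad \kappa_A=1+\frac2{\sqrt n}+2\max_i\big|\|A_i\|^2-1\big| .$$

**Lemma 2** *Let $t=t(\nu)$.*

1. *If $x$ is $\nu$-stable, then $\|b-Ax\|^2\le\kappa_A^2N_At^2$.*
2. *If $x,x'$ differ only in coordinate $i$ and $\|A_i\|^2\ge1/2$, then $g_\nu\le\max\{g_\nu(x),g_\nu(x')\}+14\nu t^2$ on the segment $[x,x']$.*

*Proof* Put $\epsilon=n^{-1/2}$. Choose $u_0$ with $u_0+\phi(u_0)/(\nu u_0)\le(2+\epsilon)t$, and let $u=\max(u_0,\epsilon t)$. Then $\epsilon t\le u\le3t$ and $u+\phi(u)/(\nu u)\le(2+2\epsilon)t$. Stability and subadditivity give

$$2u\,|A_i^T(b-Ax)|\le\|A_i\|^2u^2+\phi(u)/\nu+t^2/n .$$

Dividing by $2u$ yields $|A_i^T(b-Ax)|\le\kappa_At$, which proves part 1.

For part 2, let $\Delta=|x_i-x_i'|$ and $0\le a\le1$. By subadditivity and Lemma 1(2), the value $g_\nu((1-a)x+ax')$ exceeds $(1-a)g_\nu(x)+ag_\nu(x')$ by at most

$$(1-a)\phi(a\Delta)+a\phi((1-a)\Delta)-\tfrac12\nu a(1-a)\Delta^2\le\nu\big[9t^2+a(1-a)(6t\Delta-\tfrac12\Delta^2)\big]\le14\nu t^2 .\qquad\square$$

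We now fix the random model.

**Assumption G** The entries of $A$ are independent $\mathcal N(0,1/m)$ variables, and

$$\ell:=\log(n/m)\to\infty,\qquad N:=\frac m{2\ell}\to\infty .$$

The penalty $\phi$ and the parameter $\lambda$ are fixed. The response is $b=Ax^0+b^0$, where $x^0$ and $b^0$ are deterministic. With $S=\operatorname{supp}x^0$,

$$\frac{\|b^0\|^2}N\to\sigma^2,\qquad \|x^0\|^2=O(N),\qquad \frac1N\sum_{i\in S}\delta_{|x^0_i|}\to\pi$$

weakly, where $\pi$ is a finite measure on $[0,\infty)$ and $\sigma^2+\int u^2d\pi>0$.

The case $x^0=0$ is allowed. Data independent of $A$ are covered by conditioning. Note that $|S|=O(N)=o(m)$.

"With high probability" (w.h.p.) means with probability tending to one. All $o(1)$ terms are uniform in the vectors and index sets being quantified. An estimate that holds w.h.p. with every fixed error $\epsilon>0$ also holds w.h.p. with an error $o(1)$, by a diagonal argument.

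Let $V$ be the span of $b^0$ and the columns $A_i$, $i\in S$. We always decompose $x=z+w$, with $z$ supported on $S$ and $w$ on its complement, and put

$$\rho(z)=\big(\|b^0\|^2+\|x^0-z\|^2\big)/N .$$

**Lemma 3** *Under Assumption G, fix $\eta>0$ and an integer $K$, and let $d=\lceil\eta N\rceil$. The following hold w.h.p.*

1. *For all $|T|\le d$, the singular values of $A_T$ are within $\sqrt\eta+o(1)$ of $1$, and are at least a constant $c(\eta)>0$.*
2. *Let $T_1,\dots,T_K$ be any disjoint subsets of $S^c$ of size at most $d$. Let $P_j$ be the orthogonal projection onto the span of $V$ and the columns in $T_1\cup\dots\cup T_j$. Then*
$$\sum_{i=1}^j\|P_{i-1}A_{T_i}\|^2\le j\eta+o(1)\qquad(1\le j\le K).$$
3. *$\|A_S^TA_S-I\|=o(1)$, and $\|b-Az\|^2=(1+o(1))N\rho(z)$ for all $z$ supported on $S$.*
4. *$\kappa_A=1+o(1)$ and $N_A\le(1+o(1))N$.*

*Proof* We use the following bounds (Davidson and Szarek 2001). If an $a\times a'$ matrix has independent $\mathcal N(0,1/m)$ entries, its norm exceeds $(\sqrt a+\sqrt{a'})/\sqrt m+u$ with probability at most $e^{-mu^2/2}$. For $a\ge a'$, its least singular value is below $(\sqrt a-\sqrt{a'})/\sqrt m-u$ with at most the same probability.

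There are at most $(en/d)^d=e^{(\eta+o(1))m/2}$ sets of size at most $d$. Since $d=o(m)$, a union bound gives the first claim of part 1. For the second, put $c=e^{-\eta-1}/2$. A fixed unit vector $v$ satisfies $\mathbb P(\|Av\|\le2c)\le(2c\sqrt e)^m$, by the Chernoff bound for a chi-square variable. The $d$-sparse unit vectors have a net of mesh $c/(2+\sqrt\eta)$, taken support by support, with $e^{(\eta+o(1))m/2}$ points. W.h.p. $\|Av\|>2c$ on this net, and the first claim gives $\|Av\|\ge c$ for all $d$-sparse unit vectors.

For part 2, fix the sets. Given $A_S$ and the earlier blocks, $P_{i-1}A_{T_i}$ is, in an orthonormal basis, a Gaussian matrix with $o(m)$ rows and columns. So $\|P_{i-1}A_{T_i}\|\le o(1)+Y_i$, where $Y_i\ge0$ has conditional tail at most $e^{-mu^2/2}$. For $0<\beta<1$, the conditional expectation of $e^{\beta mY_i^2/2}$ is at most $(1-\beta)^{-1}$. Hence

$$\mathbb P\Big(\sum_{i\le j}Y_i^2>j\eta+\epsilon\Big)\le(1-\beta)^{-j}e^{-\beta(j\eta+\epsilon)m/2}.$$

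There are at most $e^{(j\eta+o(1))m/2}$ choices of $T_1,\dots,T_j$. A union bound with $\beta$ close to $1$ proves part 2.

Part 3 follows from the singular value bounds and $\mathbb E\|A_S^Tb^0\|^2=|S|\,\|b^0\|^2/m$.

The claim on $\kappa_A$ follows from part 1, since $\eta$ is arbitrary. The claim on $N_A$ is a sharp form of the quotient property (Wojtaszczyk 2010), and we include a proof. Fix a small $\epsilon>0$. For a unit vector $y$, the number of indices with $|A_i^Ty|\ge(1-\epsilon)/\sqrt N$ is binomial. Its mean is at least $ne^{-(1-\epsilon)\ell}=me^{\epsilon\ell}$ for large $\ell$. It is thus at least $\lceil N\rceil$, except with probability $\exp(-me^{\epsilon\ell}/8)$. W.h.p. this holds on an $\epsilon$-net of the sphere with at most $(3/\epsilon)^m$ points.

For an arbitrary unit vector $y$, let $T$ consist of $\lceil N\rceil$ such indices for the nearest net point. Part 1 gives $\|A_T\|\le3$, so

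$$\sqrt{|T|}\,\|A^Ty\|_\infty\ge\|A_T^Ty\|\ge(1-\epsilon)\sqrt{|T|/N}-3\epsilon .$$

Therefore $\|A^Ty\|_\infty\ge(1-4\epsilon)/\sqrt N$. □

**Lemma 4** *Under Assumption G, for each $\epsilon>0$ there is $C_\epsilon$ such that w.h.p., for all $x\in\mathbb R^n$, all $w$ supported on $S^c$ and all $y\in V$,*

$$\|Ax\|\le(1+\epsilon)\|x\|_1/\sqrt N+C_\epsilon\|x\|,\tag{6}$$

$$\big|\|Ax\|^2-\|x\|^2\big|\le\epsilon\|x\|^2+C_\epsilon\|x\|_1^2/N,\tag{7}$$

$$|\langle y,Aw\rangle|\le\|y\|\big((1+\epsilon)\|w\|_1/\sqrt N+\epsilon\|w\|\big).\tag{8}$$

*Proof* As in Candès et al. (2006), sort the entries by decreasing modulus and cut them into blocks $T_j$ of size $d=\lceil\eta N\rceil$. Then $\|x_{T_{j+1}}\|\le\|x_{T_j}\|_1/\sqrt d$, so

$$\sum_j\|x_{T_j}\|\le\|x\|+\|x\|_1/\sqrt{\eta N}.$$

For (6), apply Lemma 3(1) to each block, with $\eta$ large. For (7), take $\eta$ so small that $\|A_T^TA_T-I\|\le\epsilon/2$ whenever $|T|\le2d$, and sum over pairs of blocks. For (8), apply Lemma 3(2) with $K=1$ to each block of $w$, with $\eta$ small. □

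## Lower bound and global optimal value

We compare (1) with a separable problem on the support of the signal. Let

$$D_n(\nu)=\min_z\{\Phi(z)/N+\nu\rho(z)\},\qquad D(\nu)=\nu\sigma^2+\int\min_v\{\phi(|v|)+\nu(u-v)^2\}\,d\pi(u).$$

These functions are concave, with uniformly bounded slopes. The integrand is continuous and grows at most linearly in $u$. Hence $D_n\to D$ uniformly on bounded intervals. The left derivative of $D$ is the thresholding error

$$E(\nu)=\sigma^2+\int\big(u-h_\nu(u)\big)^2d\pi(u).$$

**Definition 2** The *potential* is

$$F(s)=D(s)+\int_s^{\bar\nu}t(\nu)^2d\nu=\int_0^sE(\nu)\,d\nu+\int_s^{\bar\nu}t(\nu)^2d\nu,\qquad 0<s\le\bar\nu .$$

Its *first critical point* is

$$s_1=\sup\{s\le\bar\nu:\ E(\nu)<t(\nu)^2\text{ for all }\nu<s\}.$$

Since $E$ is bounded and $t(0+)=\infty$, we have $s_1>0$. The function $F$ strictly decreases on $(0,s_1]$ and attains a positive minimum on $(0,\bar\nu]$.

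For $\rho\ge0$, let $\nu_\rho=\min\{\bar\nu,t^{-1}(\sqrt\rho)\}$, where $t^{-1}(0)=\infty$. Then $\sqrt\rho\le t(\nu_\rho)$. To each $x=z+w$ we assign the number $s(x)=\nu_{\rho(z)}$, which is continuous in $x$.

**Theorem 1** *Under Assumption G, fix $M>0$. W.h.p., for all $\nu\in(0,\bar\nu]$ and all $x$ with $\Phi(x)\le MN$ and $\|Ax\|^2\le MN$,*

$$\frac{g_\nu(x)}N+\int_\nu^{\bar\nu}t^2\ \ge\ F(s(x))-o(1).\tag{9}$$

*Proof* Define

$$\Psi(\rho)=\int_0^{\bar\nu}\min\{\rho,t(\nu)^2\}\,d\nu=\min_{0<\nu\le\bar\nu}\Big\{\nu\rho+\int_\nu^{\bar\nu}t^2\Big\}.\tag{10}$$

The minimum is attained at $\nu_\rho$, and $\Psi$ is concave with derivative $\nu_\rho$. We shall prove that

$$\Psi\big(\|b-Az\|^2/N\big)\le\Psi\big(\|b-Ax\|^2/N\big)+\Phi(w)/N+o(1).\tag{11}$$

*Step 1: a bound on $\|x\|$.* For $0<\omega\le1$, let $x'$ retain the entries of $x$ of modulus at most $\omega$. Since $\phi(u)\ge\phi(1)u$ on $[0,1]$,

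$$\|x'\|_1\le\frac{MN}{\phi(1)},\qquad\|x'\|^2\le\frac{\omega MN}{\phi(1)},\qquad\|x-x'\|_0\le\frac{MN}{\phi(\omega)}.\tag{12}$$

Take $\omega=1$. By (6), $\|Ax'\|=O(\sqrt N)$, and so $\|A(x-x')\|=O(\sqrt N)$. Lemma 3(1) now gives $\|x\|^2\le CN$ for a constant $C$.

*Step 2: the large entries of $w$.* Fix small $\omega$ and $\eta$. Write $w=w'+w''$, where $w'$ retains the entries of modulus at most $\omega$. Sort the nonzero entries of $w''$ by decreasing modulus. Cut them into $K=\lceil M/(\eta\phi(\omega))\rceil$ consecutive blocks $T_j$ of size $d=\lceil\eta N\rceil$, where the last blocks may be incomplete or empty. Below we write $\eta$ for $d/N$, which changes it by $o(1)$. Put

$$u_j=\frac{\|w_{T_j}\|}{\sqrt d},\qquad v_j=\frac{\|P_{j-1}A_{T_j}\|}{\sqrt\eta},\qquad y_j=b-Az-\sum_{i\le j}A_{T_i}w_{T_i},\qquad r_j=\frac{\|y_j\|}{\sqrt N}.$$

The $u_j$ are nonincreasing. Step 1 and Lemma 3(2) give

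$$\eta\sum_ju_j^2\le C,\qquad u_j^2\le\frac C{j\eta},\qquad\sum_{i\le j}(v_i^2-1)\le o(1)\quad(j\le K).\tag{13}$$

Since $P_{j-1}y_{j-1}=y_{j-1}$, we have $r_j\ge\|P_{j-1}y_j\|/\sqrt N\ge r_{j-1}-\eta u_jv_j$. Expanding $\|y_j\|^2$ and using Lemma 3(1), we obtain

$$r_{j-1}^2-r_j^2\le2\eta r_{j-1}u_jv_j-(1-3\sqrt\eta)\eta u_j^2\le\eta(2r_ju_jv_j-u_j^2)+a_j,$$

where $a_j=2(\eta u_jv_j)^2+3\eta^{3/2}u_j^2$. By (13), $\eta u_jv_j\le\sqrt{2C\eta}$ and $\sum_j\eta u_jv_j\le\sqrt{2CK\eta}$. Therefore $\sum_ja_j\le C_\omega\sqrt\eta$, where $C_\omega$ denotes a constant independent of $\eta$.

Apply (5) with $\nu=\Psi'(r_j^2)$, for which $r_j\le t(\nu)$. By concavity of $\Psi$,

$$\Psi(r_{j-1}^2)-\Psi(r_j^2)\le\nu(r_{j-1}^2-r_j^2)\le\eta\phi(u_j)+\eta\theta(u_j)(v_j^2-1)+\bar\nu a_j .$$

We sum over $j$. The weights $\theta(u_j)$ are nonnegative, nonincreasing, and bounded for fixed $\eta$. Summation by parts and (13) thus give $\sum_j\theta(u_j)(v_j^2-1)\le o(1)$.

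If $u_{j+1}>0$, then $T_j$ is complete and all its entries have modulus at least $u_{j+1}$. Hence $\eta\sum_j\phi(u_j)\le\eta\phi(u_1)+\Phi(w'')/N$. Finally, $\eta\phi(u_1)\le\eta\phi(1)(1+u_1)=O(\sqrt\eta)$. Together these bounds give

$$\Psi(r_0^2)-\Psi(r_K^2)\le\Phi(w'')/N+C_\omega\sqrt\eta+o(1).\tag{14}$$

*Step 3: the small entries of $w$.* By Lemma 1(1), the derivative of $r\mapsto\Psi(r^2)$ is at most $2\bar\nu t(\bar\nu)$. We have $b-Ax=y_K-Aw'$. So (6), (3) and (12) give

$$\Psi(r_K^2)-\Psi\big(\|b-Ax\|^2/N\big)\le2\bar\nu t(\bar\nu)\frac{\|Aw'\|}{\sqrt N}\le\frac{\Phi(w')}N+O\big(\epsilon+\omega+C_\epsilon\sqrt\omega\big).$$

Add this to (14). Choosing first $\epsilon$, then $\omega$, and then $\eta$ small proves (11).

*Step 4: conclusion.* Since $\rho(z)$ is bounded, Lemma 3(3) gives $\|b-Az\|^2/N=\rho(z)+o(1)$. By (10) and (11), the left side of (9) is at least

$$\frac{\Phi(x)}N+\Psi\Big(\frac{\|b-Ax\|^2}N\Big)\ge\frac{\Phi(z)}N+\Psi(\rho(z))-o(1)=\frac{\Phi(z)}N+s\rho(z)+\int_s^{\bar\nu}t^2-o(1),$$

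where $s=s(x)$. The first two terms on the right add up to at least $D_n(s)=D(s)+o(1)$. □

**Theorem 2** *Under Assumption G,*

$$\frac1{\lambda N}\inf_xf_\lambda(x)\longrightarrow\min_{0<s\le\bar\nu}F(s)\quad\text{in probability}.$$

*If $x^0=0$, the limit is $\Psi(\sigma^2)$.*

*Proof* For a suitable $M$, Theorem 1 applies to all $x$ with $f_\lambda(x)\le\|b\|^2$. Taking $\nu=\bar\nu$ gives the lower bound.

For the upper bound, fix $s$. By Lemma 3(3), $\inf g_s\le N(D(s)+o(1))$. A point whose value is within $\nu t(\nu)^2/n$ of $\inf g_\nu$ is $\nu$-stable. Evaluate $g_{\nu'}$ at such a point, for fixed $\nu<\nu'$. Lemmas 2(1) and 3(4) give

$$\inf g_{\nu'}\le\inf g_\nu+N(\nu'-\nu)t(\nu)^2+o(N).$$

Sum this over a partition of $[s,\bar\nu]$ and then refine the partition. We get $\inf g_{\bar\nu}\le N(F(s)+o(1))$.

If $x^0=0$, then $D(s)=s\sigma^2$, and (10) identifies the limit. □

For the $l_p$ penalty and $x^0=0$, no normalization of $b$ or $\lambda$ is needed.

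**Corollary 1** *Let $\phi(u)=u^p$ with $0<p<1$, let $A$ be as in Assumption G, and let $b\ne0$ be independent of $A$. Put*

$$\lambda_*=\frac1{1-p}\Big(\frac{\gamma\|b\|}{\sqrt N}\Big)^{2-p},\qquad q=\min\{1,\lambda/\lambda_*\}.$$

*Then w.h.p., simultaneously for all $\lambda>0$,*

$$\min_xf_\lambda(x)=(1+o(1))\,\|b\|^2\Big(\frac2p\,q-\frac{2-p}p\,q^{2/(2-p)}\Big).\tag{15}$$

*Proof* By homogeneity we may assume $\|b\|^2=N$. Then (4) reads $t(\nu)^2=(\nu\lambda_*)^{-2/(2-p)}$. Integration shows that the bracket in (15) is $\lambda\Psi(1)$, so Theorem 2 gives (15) for each fixed $\lambda$.

The function $\min f_\lambda$ is nondecreasing in $\lambda$ and at most $\|b\|^2$, while $\lambda^{-1}\min f_\lambda$ is nonincreasing. The bracket equals $1$ for $\lambda\ge\lambda_*$, and its quotient by $\lambda$ has a finite positive limit as $\lambda\to0$. A finite grid of values of $\lambda$ therefore gives the lower bound for all $\lambda$, with arbitrarily small relative error.

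For the upper bound, $\nu\mapsto\min g_\nu$ is concave and tends to $0$ as $\nu\to0$. Almost everywhere its derivative is the squared residual of a minimizer. By Lemma 2(1), this is at most $\min\{\|b\|^2,\kappa_A^2N_At(\nu)^2\}$. Integrate and use Lemma 3(4). □

## Choosing the parameter $\lambda$ for a given sparsity

Because Theorem 2 holds for all concave penalties, it can be differentiated with respect to the penalty. This determines the distribution of the entries of a minimizer.

**Theorem 3** *Let Assumption G hold with $\phi(u)=u^p$, $0<p<1$. Suppose that $F$ has a unique minimizer $s_*$ and that $\pi$ has no atom at $t(s_*)$. Let $x$ be a global minimizer of (1). Then, for every bounded continuous $\psi$ on $(0,\infty)$,*

$$\frac1N\sum_{x_i\ne0}\psi(|x_i|)\longrightarrow I(\psi):=\int_{u>t(s_*)}\psi(h_{s_*}(u))\,d\pi(u)+\frac1\gamma\int_{s_*}^{\bar\nu}\psi(\gamma t(\nu))\frac{d\nu}\nu$$

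*in probability. In particular,*

$$\frac{\|x\|_0}N\longrightarrow\pi\big((t(s_*),\infty)\big)+\frac1\gamma\log\frac1{\lambda s_*}.$$

*The same holds for any $x$ such that, w.h.p., $f_\lambda(x)\le\min f_\lambda+o(N)$ and the nonzero entries are bounded away from zero.*

*Proof* First let $\psi\in C_c^2(0,\infty)$, extended by $\psi(0)=0$. For small $|\epsilon|$, the penalty $\phi+\epsilon\psi$ is concave and nondecreasing. We mark the associated objects with $\epsilon$. Theorem 2, applied to both penalties, gives

$$\frac\epsilon N\sum_i\psi(|x_i|)\ge\min F_\epsilon-\min F-o(1).\tag{16}$$

Since $|\psi|/\phi$ is bounded, $F_\epsilon/F\to1$ uniformly as $\epsilon\to0$. So minimizers $s_\epsilon$ of $F_\epsilon$ converge to $s_*$.

Let $u_\epsilon(\nu)$ attain the infimum defining $t_\epsilon(\nu)$. Using the perturbed minimizers as trial points in the unperturbed scalar problems, we find

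$$D_\epsilon(s)\ge D(s)+\epsilon\int\psi(h^\epsilon_s(u))\,d\pi(u),\qquad t_\epsilon^2\ge t^2+2t(t_\epsilon-t)\ge t^2+\epsilon\,\frac{t\,\psi(u_\epsilon)}{\nu u_\epsilon}.$$

The limiting scalar minimizers are unique. Hence $u_\epsilon(\nu)\to\gamma t(\nu)$, and $h^\epsilon_{s_\epsilon}(u)\to h_{s_*}(u)$ for $u\ne t(s_*)$. By dominated convergence,

$$\min F_\epsilon\ge F(s_\epsilon)+\epsilon I(\psi)-o(|\epsilon|)\ge\min F+\epsilon I(\psi)-o(|\epsilon|).$$

Inserting this in (16), for both signs of $\epsilon$, proves the claim for $\psi\in C_c^2(0,\infty)$.

It remains to check tightness on $(0,\infty)$. At most $O(N/R^p)$ entries exceed $R$ in modulus, because $\Phi(x)=O(N)$. A global minimizer is optimal in each coordinate, so a nonzero entry $x_i$ has modulus at least $\gamma t(\bar\nu\|A_i\|^2)=\gamma t(\bar\nu)+o(1)$. In the last assertion, such a lower bound is assumed. □

**Remark 1** Let $x^0=0$ and fix $c>0$. By Theorem 3, the choice

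$$\lambda=\frac{(\gamma\sigma)^{2-p}}{1-p}\,e^{-\gamma c}$$

gives global minimizers with $(c+o(1))N$ nonzero entries. Their moduli are asymptotically log-uniform on $[(\lambda(1-p))^{1/(2-p)},\gamma\sigma]$. The left endpoint is the lower bound of Jiao et al. (2016) with their step size $\mu$ replaced by $1$. The conditions on $\lambda$ in Chen et al. (2014) and Jiao et al. (2016) apply to every matrix, but do not determine the number of nonzero entries.

## Iterative thresholding algorithm and its global optimality

The algorithm is pathwise coordinate descent, in which the whole penalty is multiplied by a decreasing parameter. We assume that $A$ has no zero column.

**Algorithm** Given $\delta\in(0,1)$, choose $\nu_0<\dots<\nu_J=1/\lambda$ with $t(\nu_0)\ge\|b\|$ and $\nu_j\le(1+\delta)\nu_{j-1}$. Start from $x=0$. In stage $j=0,\dots,J$, apply updates

$$x_i\leftarrow h_{\nu_j\|A_i\|^2}\Big(x_i+\frac{A_i^T(b-Ax)}{\|A_i\|^2}\Big)\tag{17}$$

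in any order, until $x$ is $\nu_j$-stable. Call the result $x^{(j)}$. The output is $\hat x=x^{(J)}$.

Update (17) minimizes $g_{\nu_j}$ exactly in coordinate $i$. The value $f_{1/\nu_j}(x)$ starts at $\|b\|^2$ and never increases, either within a stage or between stages. If only coordinates that violate stability are updated, the total number of updates is therefore at most $n\|b\|^2/t(\bar\nu)^2$. By Lemma 1(1), $O(\delta^{-1}\log(2+\|b\|/t(\bar\nu)))$ stages suffice. Under Assumption G this means $O(nN)$ updates and $O(\delta^{-1}\log N)$ stages, w.h.p.

For the $l_p$ and $l_0$ penalties this is the usual continuation path. For SCAD and MCP it differs from the customary path, which also rescales the argument of the penalty.

The first guarantee is deterministic.

**Theorem 4** *Let $A$ have rank $m$, and put $N'=(1+\delta)^2\kappa_A^2N_A$. For $i<j$, every iterate $x$ of stage $j$ satisfies*

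$$g_{\nu_j}(x)\le g_{\nu_i}(x^{(i)})+\int_{\nu_i}^{\nu_j}\min\{\|b\|^2,N't(\nu)^2\}\,d\nu .\tag{18}$$

*Moreover,*

$$f_\lambda(\hat x)\le\lambda\int_0^{1/\lambda}\min\{\|b\|^2,\max(1,N')\,t(\nu)^2\}\,d\nu .\tag{19}$$

*Proof* Updates do not increase $g_{\nu_j}$, and

$$g_{\nu_j}(x^{(j-1)})=g_{\nu_{j-1}}(x^{(j-1)})+(\nu_j-\nu_{j-1})\|b-Ax^{(j-1)}\|^2 .$$

The squared residual is at most $\|b\|^2$. By Lemma 2(1), it is also at most $\kappa_A^2N_At(\nu_{j-1})^2$. Lemma 1(1) gives $t(\nu_{j-1})\le(1+\delta)t(\nu)$ for $\nu\in[\nu_{j-1},\nu_j]$. Summing over the stages proves (18).

For (19), use also $g_{\nu_0}(x^{(0)})\le\nu_0\|b\|^2$ and the fact that $t\ge\|b\|$ on $(0,\nu_0]$. □

From now on $\delta\to0$, at any rate.

**Corollary 2** *Under Assumption G with $x^0=0$, w.h.p.*

$$f_\lambda(\hat x)\le(1+o(1))\inf_xf_\lambda(x).$$

*For $\phi(u)=u^p$ with $0<p<1$, this holds for any $b\neq0$ independent of $A$, simultaneously for all $\lambda>0$.*

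*Proof* By Lemma 3(4), the right side of (19) is at most $(1+o(1))\lambda N\Psi(\|b\|^2/N)$. Apply Theorem 2 or Corollary 1. □

When a signal is present, we must first follow the algorithm up to the parameter $s_1$. The next lemma shows that until then it solves the separable problem.

**Lemma 5** *Under Assumption G, fix $0<s_0<s_1$. W.h.p., every stage with parameter $\nu\le s_0$ ends at a point $x=z+w$ for which*

$$\frac{g_\nu(x)}N\quad\text{and}\quad\frac{\Phi(z)}N+\nu\rho(z)\quad\text{are both at most}\quad D_n(\nu)+o(1)\,\nu t(\nu)^2 .$$

*Proof* The function $E/t^2$ is upper semicontinuous, is less than $1$ on $(0,s_0]$, and tends to $0$ at $0$. So $E\le(1-4\epsilon)^2t^2$ on $(0,s_0]$ for some $\epsilon\in(0,1/4)$.

Let $z_\nu$ attain $D_n(\nu)$. Then $\rho(z_\nu)$ is a bounded supergradient of $D_n$ at $\nu$. Limits of supergradients of $D_n$ are supergradients of $D$, and so are at most $E$. Since also $t(0+)=\infty$, for large $n$ we have

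$$\rho(z_\nu)\le(1-3\epsilon)^2t(\nu)^2\qquad(0<\nu\le s_0).\tag{20}$$

Consider a stage with parameter $\nu\le s_0$. Write $t=t(\nu)$ and define

$$X(x)=\frac{g_\nu(x)/N-D_n(\nu)}{\nu t^2},\qquad X_0(z)=\frac{\Phi(z)/N+\nu\rho(z)-D_n(\nu)}{\nu t^2},\qquad Q(w)=\frac{\|w\|^2+\Phi(w)/\nu}{Nt^2}.$$

Note that $X_0\ge0$. By (3), $2t\|w\|_1\le Nt^2Q(w)$. So (7) provides a constant $\eta\in(0,1)$ such that

$$\big|\|Aw\|^2-\|w\|^2\big|\le\tfrac\epsilon4Nt^2Q(w)\quad\text{whenever }Q(w)\le\eta .\tag{21}$$

We use the two nested regions

$$\mathcal R=\{x:\sqrt{\rho(z)}\le(1-\epsilon)t,\ Q(w)\le\eta\},\qquad\mathcal R_0=\{x:\sqrt{\rho(z)}<(1-2\epsilon)t,\ Q(w)<\eta/2\}.$$

All constants and $o(1)$ terms below are independent of the stage.

*Step 1: a barrier.* Let $x\in\mathcal R$. Lemma 3(3) and (8) give

$$2|\langle b-Az,Aw\rangle|\le Nt^2\big((1-\epsilon)Q(w)+o(1)\big).$$

Expanding $\|b-Az-Aw\|^2$ and using (21), we obtain

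$$X(x)\ge X(z)+\tfrac{3\epsilon}4Q(w)-o(1),\qquad X(z)=X_0(z)+o(1).\tag{22}$$

Next put $\nu'=(1-\epsilon)\nu$. Then

$$\Phi(z)/N+\nu\rho(z)\ge D_n(\nu')+\epsilon\nu\rho(z)\ge D_n(\nu)+\epsilon\nu\big(\rho(z)-\rho(z_{\nu'})\big).$$

By (20) and Lemma 1(1), $\sqrt{\rho(z_{\nu'})}\le\frac{1-3\epsilon}{1-\epsilon}\,t$, and this fraction is less than $1-2\epsilon$. Thus $X_0(z)$ is bounded below by a positive constant when $\sqrt{\rho(z)}\ge(1-2\epsilon)t$. Together with (22), this gives a constant $c>0$ such that $X\ge2c$ on $\mathcal R\setminus\mathcal R_0$.

Suppose the stage starts in $\mathcal R_0$ with $X\le c$, and join consecutive iterates by segments. By Lemma 2(2), $X\le c+14/N$ on this path, so the path avoids $\mathcal R\setminus\mathcal R_0$. Along it, $\rho$ is continuous. The function $Q$ is continuous except possibly where the moving coordinate vanishes, and there its jump is at most $9/N$, by Lemma 1(2). Hence the path stays in $\mathcal R_0$.

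*Step 2: stable points inside the barrier.* Let $x\in\mathcal R_0$ be $\nu$-stable. For any $\Delta\in\mathbb R^n$,

$$g_\nu(x+\Delta)-g_\nu(x)=\sum_i\big[g_\nu(x+\Delta_i\mathbf e_i)-g_\nu(x)\big]+\nu\Big(\|A\Delta\|^2-\sum_i\|A_i\|^2\Delta_i^2\Big).$$

The first sum is at least $-\nu t^2$. Therefore

$$X(x+\Delta)-X(x)\ge-\frac1N+\frac{\|A\Delta\|^2-(1+o(1))\|\Delta\|^2}{Nt^2}.\tag{23}$$

Take $\Delta=-w$. By (21), $X(z)-X(x)\ge-\frac\epsilon4Q(w)-o(1)$. Comparison with (22) gives $Q(w)=o(1)$, and then $\|Aw\|^2=o(Nt^2)$.

Now take $\Delta=z_\nu-z$, which is supported on $S$ and has norm at most $2\sqrt N\,t$. By (23) and Lemma 3(3),

$$X(x)\le X(z_\nu+w)+o(1)=X_0(z_\nu)+o(1)=o(1).$$

By (22), $X_0(z)=o(1)$ as well. These are the two asserted bounds.

*Step 3: induction over the stages.* Since $t(\nu_0)\ge\|b\|$, stage $0$ starts in $\mathcal R_0$ with $X\le1/N$.

If a stage starts in $\mathcal R_0$ with $X\le c$, then Steps 1 and 2 show that it ends in $\mathcal R_0$ with $Q=o(1)$ and $X\le o(1)$. Passing to the next stage changes $\nu$ and $t$ by factors $1+o(1)$. It does not decrease $D_n$, and it increases $g_\nu(x)$ by at most $\delta\nu\|b-Ax\|^2=o(\nu Nt^2)$. So the next stage starts in its region $\mathcal R$ with $X\le o(1)$. If its parameter is at most $s_0$, Step 1 places this point in $\mathcal R_0$. The bounds in Step 2 do not depend on the starting point, so the errors do not accumulate. □

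We can now prove the main result.

**Theorem 5** *Under Assumption G, the following hold w.h.p., uniformly over the order of the updates.*

1. *$f_\lambda(\hat x)\le\lambda N\big(F(s_1)+o(1)\big)$.*
2. *If $s_1$ is a strict local minimizer of $F$ on $(0,\bar\nu]$, then*

$$\frac{f_\lambda(\hat x)}{\inf_xf_\lambda(x)}=\frac{F(s_1)}{\min F}+o(1).$$

*Thus the algorithm is asymptotically globally optimal if $F(s_1)=\min F$. Under the hypothesis of part 2, this condition is also necessary.*

*Proof* Fix $s_0<s_1$. Since $\|b\|\to\infty$, we have $\nu_0\to0$. Let $i$ be the last stage with $\nu_i\le s_0$. Then $\nu_i=s_0-o(1)$, and Lemma 5 gives $g_{\nu_i}(x^{(i)})\le N(D(s_0)+o(1))$. By (18) and Lemma 3(4), every iterate $x$ of a later stage $j$ satisfies

$$\frac{g_{\nu_j}(x)}N+\int_{\nu_j}^{\bar\nu}t^2\le F(s_0)+o(1).\tag{24}$$

Taking $j=J$ and letting $s_0\uparrow s_1$ proves part 1.

If $s_1=\bar\nu$, then $F(s_1)=\min F$, and part 2 follows from Theorem 2. Otherwise choose $s_2\in(s_1,\bar\nu)$ such that $F>F(s_1)$ on $(s_1,s_2]$. Then choose $s_0<s_1$ with $F(s_0)<F(s_2)$.

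We claim that $s(x^{(i)})<s_2$. If not, the part $z$ of $x^{(i)}$ satisfies $\rho(z)\le t(s_2)^2$. The second bound of Lemma 5 then gives

$$D(s_2)\le\Phi(z)/N+s_2\rho(z)+o(1)\le D(s_0)+(s_2-s_0)t(s_2)^2+o(1).$$

Since $t$ is decreasing, this implies $F(s_2)\le F(s_0)+o(1)$, a contradiction.

Join the iterates from $x^{(i)}$ to $\hat x$ by segments. By Lemma 2(2), inequality (24) holds on the whole path. On this path we also have $f_{1/\nu_j}\le\|b\|^2+O(1)$, so Theorem 1 applies with a fixed $M$. It follows that

$$F(s(x))\le F(s_0)+o(1)<F(s_2)$$

everywhere on the path. The continuous function $s(x)$ therefore never equals $s_2$, and so $s(\hat x)<s_2$.

Since $F\ge F(s_1)$ on $(0,s_2]$, Theorem 1 gives $g_{\bar\nu}(\hat x)\ge N(F(s_1)-o(1))$. Part 1 and Theorem 2 complete the proof. □

**Remark 2** For the $l_p$ penalty, each nonzero entry of $\hat x$ was produced by (17), and so has modulus at least $\gamma t(\bar\nu)-o(1)$. If the hypotheses of Theorem 3 hold with $s_*=s_1$, then $\hat x$ has the same asymptotic sparsity and distribution of moduli as the global minimizers.

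## Examples

The first example shows that the fixed point condition alone does not give Corollary 2.

**Example 1** Let $A$, $b$ and $\phi$ be as in Corollary 1. Let $T=\{1,\dots,m\}$ and $\bar x=A_T^{-1}b$. Almost surely $\bar x$ has no zero entry.

Hold $A$ and $b$ fixed and let $\lambda\to0$. The implicit function theorem gives a stationary point $x_\lambda=\bar x+O(\lambda)$ of $f_\lambda$ on the coordinates in $T$, which we extend by zero. Its residual is $O(\lambda)$, while the threshold (4) has order $\lambda^{1/(2-p)}$. So (17), with $\nu_j=1/\lambda$, leaves the zero entries unchanged. For $i\in T$, the scalar minimizer tends to $\bar x_i$. The scalar objective is strictly convex near $\bar x_i$, so this minimizer equals $(x_\lambda)_i$. Thus $x_\lambda$ is an exact fixed point for all small $\lambda$, and $f_\lambda(x_\lambda)/\lambda\to\|\bar x\|_p^p$.

The direction of $\bar x$ is uniform on the sphere, and w.h.p. $\|\bar x\|\ge\|b\|/3$. Hence w.h.p. $\|\bar x\|_p^p\ge c\,m^{1-p/2}\|b\|^p$, where $c>0$ depends only on $p$. By (15), $\min f_\lambda/\lambda=O(N^{1-p/2}\|b\|^p)$. For small $\lambda$, this fixed point is therefore worse than the optimum by a factor at least of order $\ell^{1-p/2}$, which tends to infinity.

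The second example shows that both alternatives in Theorem 5 occur.

**Example 2** Take the $l_0$ penalty, for which $t(\nu)^2=1/\nu$. Let $x^0$ have $k\sim BN$ nonzero entries, all equal to $\pm1$, and let $\lambda<\sigma^2<1$. Then

$$F(s)=\sigma^2s+B\min(s,1)-\log(\lambda s).$$

If $\sigma^2+B<1$, then $s_1=1/\sigma^2$ is the global minimizer of $F$, and the algorithm is optimal. If $\sigma^2+B>1$, there are two strict local minimizers, $s_1=1/(\sigma^2+B)$ and $1/\sigma^2$, with

$$F(s_1)-F(1/\sigma^2)=\log(1+B/\sigma^2)-B .$$

Write $\mathrm{SNR}=B/\sigma^2$ and exclude the boundary case $\sigma^2+B=1$. The algorithm misses the global optimal value exactly when

$$\frac1{\log(1+\mathrm{SNR})}<\lim\frac m{2k\log(n/m)}<1+\frac1{\mathrm{SNR}} .$$

For large SNR, this corresponds to the range between the information-theoretic and the conjectured algorithmic thresholds of sparse regression (Reeves et al. 2019; Gamarnik and Zadik 2022).

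## Conclusion

For wide Gaussian matrices, the thresholding fixed point condition becomes sufficient for asymptotic global optimality when it is maintained along a continuation path, provided the first minimum of the potential $F$ is its lowest. This is always so when the response is independent of the matrix. The same potential gives the optimal value for every concave penalty, and the sparsity of the global minimizers for the $l_p$ penalty.

These results concern objective values and empirical distributions as $n/m\to\infty$. They do not assert that the algorithm returns an exact minimizer. When the first critical point of $F$ is neither a strict local minimizer nor a global minimizer, Theorem 5 gives only an upper bound.
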